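# Conditioning Gaussian Processes on Closed Sets: Point Evaluations Can Converge Arbitrarily Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinwart showed that the conditional law of a continuous Gaussian process, given its values on a closed set, is the limit of the conditional laws given finitely many of these values. We show that for a large class of priors this limit has no rate that depends only on the prior, even if the points are chosen optimally. Our assumption is that the smooth functions in the reproducing kernel Hilbert space are dense and can interpolate finitely many derivatives. It holds for all stationary processes with a spectral density. For each such prior on a cube of dimension $d\ge3$ and each null sequence $(\varepsilon_n)$, we construct a compact set for which the best $n$-point error is at least $\varepsilon_n$ for infinitely many $n$. The same holds for $d=2$ if the prior is mean-square Hölder continuous of order greater than $1/2$. For infinitely differentiable stationary priors with a spectral density and $d\ge2$, the bound holds for all large $n$ on the boundary of a smooth convex body. For the squared exponential kernel this boundary is real analytic. General linear observations, in contrast, always attain the rate of the fully observed problem.

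**Mathematical Subject Classification (2020).** Primary 60G15; Secondary 60G25, 41A25, 46E22.

**Key Words.** Conditional Gaussian distributions, lower bounds, partial observations, reproducing kernel Hilbert spaces

## 1 Introduction

Gaussian process models often have to respect information that is given on an infinite set, such as the boundary values of a partial differential equation. Let $X=(X_t)_{t\in T}$ be a centered Gaussian process with continuous paths on $T:=[-1,1]^d$. For a closed $S\subset T$, we write $m_S$ and $k_S$ for the conditional mean and covariance function of $X$ given $X_{|S}$. If $S$ is finite, both can be computed by linear algebra.

Steinwart [9, Theorem 5.3] reduced the general case to the finite one. If $S_n$ consists of the first $n$ terms of a dense sequence in $S$, then $k_{S_n}\to k_S$ uniformly, and almost surely $m_{S_n}\to m_S$ uniformly. His martingale argument gives no rate. To find out whether a rate can be added, we allow the best possible points and consider
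$$
e_n(S):=\inf\bigl\{\|k_F-k_S\|_\infty : F\subset S,\ |F|\le n\bigr\}. \tag{1}
$$

Much is known about full observations, that is, $S=T$. Here $e_n(T)=O(n^{-2\nu/d})$ for the Matérn kernel of order $\nu$, and $e_n(T)$ decays faster than every power for the squared exponential kernel, see [11, Chapter 11]. Rates for the paths are derived from such bounds in [13]. For general $S$, the error *on* $S$ is also easy to control, since it is bounded through the modulus of continuity of the kernel once $F$ is a fine net of $S$.

The difficulty is therefore prediction away from $S$. The closest result is due to Winkle, Steinwart, and Haasdonk [14, Theorem 3.7]. They transfer rates on $S$ to rates on $T$, provided that the conditional mean is given by a bounded operator $C(S)\to C(T)$. Winkle [12] studies related boundedness questions for observations on subgroups. These results leave open whether, without boundedness, a good prior still has some slower rate for all closed sets, or at least for all smooth boundaries.

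We show that it does not. Under the mild regularity condition of Definition 2.1, no prior in dimension $d\ge3$ has such a rate for all closed sets, and neither has any planar prior that is mean-square Hölder continuous of order greater than $1/2$. Stationarity is not needed. For smooth stationary priors with a spectral density, the failure already occurs on smooth convex boundaries. We also show that it is caused by the restriction to point evaluations: the general filtering sequences of [9] attain the rate of $e_n(T)$ for every $S$.

In all our constructions, the values on $S$ carry information on a derivative of $X$, or on an averaged derivative, that no small subset of $S$ can extract. Several of the ideas have earlier relatives. Stein [8] showed that nearby observations can reveal derivatives and thereby upset the screening effect. Small boundary oscillations produce an extra term involving the normal derivative in the Babuška-type problems of Arrieta and Lamberti [1]. Averaged normal derivatives are the basis of Schwartz's counterexample to spectral synthesis [7], and we obtain them from the classical smoothing property of the Radon transform [6]. Finally, Fefferman, Israel, and Luli [2] proved a result of a similar flavor: bounded linear extension operators for Sobolev spaces cannot in general use a bounded number of data per point.

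Section 2 fixes the notation, Section 3 states the results, and Section 4 applies them to common priors. The proofs are in Section 5.

## 2 Preliminaries

Let $k$ be the covariance function of $X$ and $H$ be its reproducing kernel Hilbert space on $T$, with norm $\|\cdot\|$. We write $\phi_t:=k(\cdot,t)$. The map $t\mapsto\phi_t$ is continuous, and $\|\phi_s-\phi_t\|^2=\mathbb E(X_s-X_t)^2$.

For a closed subspace $V\subset H$, let $P_V$ be the orthogonal projection onto $V$. For $A\subset T$, let $H_A$ be the closed span of $\{\phi_t:t\in A\}$ and $P_A:=P_{H_A}$. Thus $P_Ag=0$ if and only if $g$ vanishes on $A$. Since Gaussian conditioning is an orthogonal projection, we have $k_S(s,t)=\langle (I-P_S)\phi_s,\phi_t\rangle$. For $F\subset S$ this gives
$$
\|k_F-k_S\|_\infty=\sup_{t\in T}\|(P_S-P_F)\phi_t\|^2=\sup_{t\in T}\mathbb E\,|m_S(t)-m_F(t)|^2 . \tag{2}
$$
A lower bound on $e_n(S)$ is therefore also a lower bound on $\mathbb E\|m_S-m_F\|_\infty^2$, and on the distance of the covariance operators in the operator and nuclear norms used in [9].

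Let $T^\circ$ be the interior of $T$ and $\mathcal D$ be the space of all $g\in H$ that are $C^\infty$ on $T^\circ$. The *$m$-jet* of $g\in\mathcal D$ on a finite $A\subset T^\circ$ is the family $(\partial^\alpha g(a))_{|\alpha|\le m,\,a\in A}$.

**Definition 2.1.** The process $X$ is *regular* if

- (R1) $\mathcal D$ is dense in $H$, and
- (R2) for all finite $A\subset T^\circ$ and all $m\ge0$, every $m$-jet on $A$ is attained by some $g\in\mathcal D$.

Regularity does not require the paths to be smooth. By (R2), the vectors $\phi_t$, $t\in T^\circ$, are linearly independent. By (R1), the space
$$
E_m(A):=\{g\in\mathcal D: \text{the $m$-jet of $g$ on $A$ vanishes}\}^\perp
$$
is finite dimensional. We call $a\in T^\circ$ a *Lipschitz point* if $\|\phi_z-\phi_a\|=O(|z-a|)$ as $z\to a$.

We also need Kergin interpolation [3, 5]. Let $z_0,\dots,z_n$ be points of a ball, with repetitions allowed, and let $g$ be $C^n$ on this ball. Let $\Sigma_l$ be the standard $l$-simplex with the uniform measure of mass $1/l!$. Then
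$$
Kg(z):=\sum_{l=0}^n\int_{\Sigma_l}D^lg(t_0z_0+\dots+t_lz_l)[z-z_0,\dots,z-z_{l-1}]\,dt \tag{3}
$$
is a polynomial of degree at most $n$ that agrees with $g$ at $z_0,\dots,z_n$.

## 3 Main Results

Our first theorem concerns general priors. Note that the prior is given, and only the observation set is constructed.

**Theorem 3.1.** *Let $X$ be regular. Assume that $d\ge3$, or that $d=2$ and $\|\phi_s-\phi_t\|\le C|s-t|^\beta$ for some $\beta>1/2$ and all $s,t\in T$. Then for every sequence $\varepsilon_n\to0$ there is a countable compact $S\subset T$ such that*
$$
e_n(S)\ge\varepsilon_n \tag{4}
$$
*for infinitely many $n$. If, in addition, $X$ has a Lipschitz point or $C_c^\infty(U)\subset H$ for some open ball $U\subset T$, then $S$ can be chosen such that (4) holds for all sufficiently large $n$.*

Applying the theorem to $(\sqrt{\varepsilon_n})$ for positive $\varepsilon_n$ also excludes every bound $e_n(S)\le C_S\,\varepsilon_n$ with a constant depending on $S$. The theorem has a consequence for finite data sets, too.

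**Corollary 3.2.** *Let $X$ be regular, and let $d\ge 3$, or $d=2$ with the Hölder condition of Theorem 3.1. Then there is a $c>0$ such that for every $n$ some finite $S\subset T$ satisfies $e_n(S)\ge c$.*

The sets in Theorem 3.1 are far from the boundaries met in applications. For smooth stationary priors, the next theorem shows that convexity and smoothness of the boundary do not help.

**Theorem 3.3.** *Let $d\ge2$ and let $X$ be the restriction of a stationary process that has a spectral density and a $C^\infty$ covariance function. Then for every sequence $\varepsilon_n\to0$ there is a strictly convex body in $T^\circ$ with $C^\infty$ boundary $S$ such that (4) holds for all sufficiently large $n$. If the covariance function is real analytic, so is $S$.*

The framework of [9] allows arbitrary functionals on $C(S)$ as observations. With this freedom, partial observations are never harder than full ones.

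**Proposition 3.4.** *Let $X$ be regular and $S\subset T$ be closed and non-empty. Then there is a filtering sequence for $C(S)$ in the sense of [9, Definition 3.2], consisting of finite linear combinations of point evaluations, such that the conditional covariance $k^{(n)}$ given its first $n$ functionals satisfies*
$$
\|k^{(6n)}-k_S\|_\infty\le 2e_n(T),\qquad n\ge1 .
$$

The set $S$ in both theorems depends on the prior and on $(\varepsilon_n)$, so they say nothing about a prescribed set such as a sphere. We also do not know whether (4) can be achieved for all large $n$ without the additional assumption in Theorem 3.1.

## 4 Examples

**Stationary processes.** Let $X$ be the restriction of a stationary process with a non-zero spectral density $p$. Then $H$ consists of the functions $t\mapsto\int e^{i\omega\cdot t}\varphi(\omega)p(\omega)\,d\omega$ with Hermitian $\varphi\in L^2(p)$. Compactly supported $\varphi$ give a dense subspace of smooth functions, so (R1) holds.

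This subspace is also dense in every $C^m(T)$. Indeed, a functional that annihilates it is a compactly supported distribution whose Fourier transform vanishes almost everywhere on $\{p>0\}$. Since this transform is entire, it vanishes identically. In particular, (R2) holds and $X$ is regular.

**The squared exponential kernel.** For $k(s,t)=\exp(-|s-t|^2)$ and $d\ge2$, there is a real analytic, strictly convex boundary $S$ with $e_n(S)\ge1/\log\log n$ for all large $n$. On the same boundary, suitable linear observations converge faster than every power of $n$.

**Rough processes.** If $H$ is a Sobolev space of isotropic or mixed smoothness, then $X$ is regular and $C_c^\infty(T^\circ)\subset H$. The same is true for the Brownian sheet anchored at a corner of $T$. Hence (4) holds for all large $n$ for the Brownian sheet and all Matérn processes if $d\ge3$, and for Matérn processes with $\nu>1/2$ if $d=2$.

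**Dimension one.** Some restriction on $d$ is necessary. Brownian motion started at $-1$ is regular. Split $[-1,1]$ into $n$ equal intervals, and let $F$ contain the smallest and the largest point of $S$ in each interval that meets $S$. By the Markov property, $k_F(t,t)=k_S(t,t)$ unless $t$ lies between two points of $F$ in the same interval. Hence $e_{2n}(S)\le1/(2n)$ for all closed $S$.

## 5 Proofs

### 5.1 Auxiliary Results

We call a family of closed subsets of $T$ *slow* if there are numbers $\kappa_j>0$ with the following property: for all integers $1\le n_1<n_2<\dots$, some member $S$ satisfies $e_{n_j}(S)\ge\kappa_j$ for all $j$.

**Lemma 5.1.** *If $\varepsilon_n\to0$, then every slow family has a member that satisfies (4) for all large $n$.*

*Proof.* Choose increasing $n_j$ with $\varepsilon_n\le\kappa_{j+1}$ for all $n\ge n_j$. For $n_j\le n\le n_{j+1}$ we obtain $e_n(S)\ge e_{n_{j+1}}(S)\ge\kappa_{j+1}\ge\varepsilon_n$. ∎

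The next lemma allows us to replace the vectors $\phi_t$ in (2) by other elements of $H$.

**Lemma 5.2.** *For every compact $\mathcal N\subset H$ and every $a>0$ there is a $\kappa>0$ with the following property. If $F\subset S$ and $\|(P_S-P_F)f\|\ge a$ for some $f\in\mathcal N$, then $\|k_F-k_S\|_\infty\ge\kappa$.*

*Proof.* By compactness there is an $M>0$ such that each $f\in\mathcal N$ lies within $a/2$ of a finite sum $\sum_ic_i\phi_{t_i}$ with $\sum_i|c_i|\le M$. By (2) we may take $\kappa:=(a/2M)^2$. ∎

We will combine this lemma with the identity $\|(P_S-P_F)f\|^2=\|P_Sf\|^2-\|P_Ff\|^2$.

We say that finite sets $F_r$ *shrink to* a finite $A\subset T^\circ$ if $\max_{z\in F_r}\operatorname{dist}(z,A)\to0$.

**Lemma 5.3.** *Let $X$ be regular and let $F_r$ shrink to $A$ with $|F_r|\le n$. Let $g_r\in\mathcal D$ converge in $C^n$ on a neighborhood of $A$ to a function whose $n$-jet on $A$ vanishes. Then $\|P_{F_r}g_r\|\to0$.*

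*Proof.* For each $a\in A$, take the points of $F_r$ near $a$ and add copies of $a$ to obtain $n+1$ nodes. Let $K_rg$ be the family of the resulting polynomials (3), and let $Jg$ be the family of the Taylor polynomials of degree $n$ at the points of $A$. By (3), we have $K_rg\to Jg$ for all $g\in\mathcal D$, and $K_rg_r\to0$.

By (R2) there is a finite dimensional $G\subset\mathcal D$ on which $J$ is bijective. For large $r$, the maps $K_r|_G$ then have uniformly bounded inverses. Hence $h_r:=(K_r|_G)^{-1}K_rg_r\to0$ in $H$. Since $h_r=g_r$ on $F_r$, we get $\|P_{F_r}g_r\|\le\|h_r\|\to0$. ∎

Our first construction uses many small clusters, each of which reveals a small amount about the same random variable.

**Lemma 5.4.** *Let $A\subset T^\circ$ be finite, and let $W\supset H_A$ and $E$ be finite dimensional subspaces of $H$. For finite $C\subset T$ write*
$$
\Pi_C:=P_{W+H_C}-P_W,\qquad \tau(C):=\|\Pi_CP_E\|^2 .
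$$
*For all large $r$, let $\mathcal C_r$ be a family of finite subsets of the $1/r$-neighborhood of $A$. Assume:*

1. *For all $g\perp E$ we have $\sup_{C\in\mathcal C_r}\|\Pi_Cg\|\to0$.*
2. *There is a $\theta_0>0$ such that $\tau$ attains all values in $(0,\theta_0)$ on each $\mathcal C_r$.*
3. *There are $C_r^0\in\mathcal C_r$ with $\tau(C_r^0)\to0$ such that $W\subset H_S$ whenever $S$ contains $A$ and $C_r^0$ for infinitely many $r$.*

*Then the countable compact sets form a slow family.*

*Proof.* For $\theta\in(0,\theta_0)$, choose $C_r^\theta\in\mathcal C_r$ with $\tau(C_r^\theta)=\theta$. After passing to a subsequence, $P_E\Pi_{C_r^\theta}P_E$ converges to an operator $Q_\theta\ge0$ of norm $\theta$. By the first assumption, $\Pi_{C_r^\theta}\to Q_\theta$ in the weak operator topology. In particular, $Q_\theta$ vanishes on $W$.

Since $E$ is finite dimensional, there is a null sequence $\Theta\subset(0,1/4)$ along which $Q_\theta/\theta$ converges to some $Q\ge0$ of norm one. We may assume $\|Q_\theta/\theta-Q\|\le1/4$ for all $\theta\in\Theta$. Fix a unit vector $f$ with $Qf=f$. Then $f\perp W$.

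For a finite dimensional $V\supset W$, let $\rho:=f-P_Vf$ and define the *gain*
$$
\Gamma(V,C):=\|P_{V+H_C}f\|^2-\|P_Vf\|^2 .
$$
If $\|\Pi_CP_V\|<1$, the gain is the supremum of $\langle\rho,v\rangle^2/\|v-P_Vv\|^2$ over the non-zero $v\in\operatorname{ran}\Pi_C$. Hence
$$
\|\Pi_C\rho\|^2\le\Gamma(V,C)\le\frac{\|\Pi_C\rho\|^2}{1-\|\Pi_CP_V\|^2}.
$$
For $C=C_r^\theta$ and $r\to\infty$, we have $\|\Pi_C\rho\|^2\to\langle Q_\theta\rho,\rho\rangle\le\theta$ and $\|\Pi_CP_V\|^2\to\|P_VQ_\theta P_V\|\le\theta$. Moreover, $\|P_Vf\|^2\le1/8$ implies $\langle Q\rho,\rho\rangle\ge\langle\rho,f\rangle^2\ge49/64$, and thus $\langle Q_\theta\rho,\rho\rangle>\theta/2$. For $\theta\in\Theta$, fixed $V$, and all large $r$, we conclude that
$$
\Gamma(V,C_r^\theta)\le2\theta,\qquad\text{and}\qquad \Gamma(V,C_r^\theta)\ge\theta/2\quad\text{if }\|P_Vf\|^2\le1/8 . \tag{5}
$$
The same argument gives $\Gamma(V,C_r^0)\to0$.

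Now let $(n_j)$ be given. Put $t_j:=2^{-j-6}$ and choose decreasing $\theta_j\in\Theta$ with $8n_j\theta_j\le t_j$. We select clusters one after another, in blocks. Block $j$ consists of $\lceil t_j/\theta_j\rceil$ clusters $C_r^{\theta_j}$ and one cluster $C_r^0$.

At each step we consider the finitely many spaces $V$ that are spanned by $W$ and some of the earlier clusters. We take $r$ larger than before, and so large that for all these $V$ we have (5), respectively $\Gamma(V,C_r^0)\le2\theta_j$. The total gain of block $j$ is at most $3t_j$. Since $\sum_j3t_j<1/8$, the lower bound in (5) always applies.

Let $S$ be the union of $A$ and all selected clusters. It is countable and compact, and $W\subset H_S$. Let $V_j$ be spanned by $W$ and the blocks before the $j$th one. Then
$$
\|P_Sf\|^2\ge\|P_{V_j}f\|^2+t_j/2 .
$$
A set $F\subset S$ with $|F|\le n_j$ is covered by $A$, these earlier blocks, and at most $n_j$ later clusters. Therefore
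$$
\|P_Ff\|^2\le\|P_{V_j}f\|^2+2n_j\theta_j\le\|P_Sf\|^2-t_j/4 .
$$
Neither $f$ nor $t_j$ depends on $(n_j)$, so Lemma 5.2 gives the assertion. ∎

### 5.2 Proof of Theorem 3.1

Throughout this subsection $X$ is regular and $d\ge2$. We distinguish three kinds of local behavior: a full Taylor expansion, a Lipschitz point without such an expansion, and no Lipschitz point at all. When we study a single point of $T^\circ$, we use coordinates in which it is the origin.

We say that $X$ has a *Taylor expansion* at $0$ if there are $v_\alpha\in H$ such that, for all $m\ge0$,
$$
R_m(z):=\phi_z-\sum_{|\alpha|\le m}z^\alpha v_\alpha\qquad\text{satisfies}\qquad \|R_m(z)\|=O(|z|^{m+1}). \tag{6}
$$
In this case
$$
\langle v_\alpha,g\rangle=\partial^\alpha g(0)/\alpha!,\qquad g\in\mathcal D. \tag{7}
$$
By (R2), the $v_\alpha$ and the $\phi_s$, $s\in T^\circ\setminus\{0\}$, then form a linearly independent family.

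**Lemma 5.5.** *If $X$ has a Taylor expansion at some point of $T^\circ$, then the countable compact sets form a slow family.*

*Proof.* We work in the plane of the first two coordinates $(x,y)$ and write $v:=v_{(0,1)}$. For real $\gamma_1,\gamma_2,\dots$, to be chosen below, let $p_m(x):=\gamma_1x+\dots+\gamma_mx^m$. Let $w_m$ be the coefficient of $x^m$ in the expansion of $\phi_{(x,p_m(x))}$.

Then $w_0=\phi_0$ and $w_m=w_m'+\gamma_mv$ for $m\ge 1$, where $w_m'$ depends only on $\gamma_1,\dots,\gamma_{m-1}$. Moreover, $w_m-v_{(m,0)}$ is a combination of vectors $v_\alpha$ with $\alpha_2\ge1$. Hence $v$, the $w_m$, and the $\phi_s$ with $s\in T^\circ\setminus\{0\}$ are linearly independent. For $m\ge1$, (6) gives
$$
\phi_{(x,\,p_m(x)+ux^{m+1})}=\sum_{l\le m}x^lw_l+x^{m+1}(w_{m+1}'+uv)+O(x^{m+2}), \tag{8}
$$
uniformly for bounded $u$.

Fix a unit vector $f\perp\phi_0$ with $b:=\langle f,v\rangle/(2\|v\|)>0$. Note that $\|P_Vf\|\le b$ implies $\langle f-P_Vf,v\rangle\ge b\|v\|$. Given $(n_j)$, choose $\theta_m>0$ with $\sum_m\theta_m<b^2$ and $\theta_{n_j+2}=2^{-j-1}b^2$. We write
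$$
\sigma_m:=\theta_1+\dots+\theta_m,\qquad J_q:=\operatorname{span}\{w_l:l<q\}.
$$
We will choose the $\gamma_m$ and distinct points $s_m\ne0$ such that $V_m:=J_{m+1}+H_{\{s_1,\dots,s_m\}}$ satisfies $\|P_{V_m}f\|^2=\sigma_m$, and
$$
\|P_{J_q+H_F}f\|^2<\sigma_{q+|F|+1}\qquad\text{for all }F\subset\{s_1,\dots,s_m\},\ 0\le q\le m+1. \tag{9}
$$
Both properties hold for $m=0$. Assume that they hold for $m-1$, and let $\rho:=f-P_{V_{m-1}}f$.

*Choice of $\gamma_m$.* Adding $w_m$ to $V_{m-1}$ increases the squared norm of the projection of $f$ by
$$
\langle\rho,w_m\rangle^2/\operatorname{dist}(w_m,V_{m-1})^2 .
$$
This is a continuous function of $\gamma_m$. It has a zero, and its limit at infinity is at least $b^2$. We choose $\gamma_m$ such that it equals $\theta_m$, and denote the new residual of $f$ by $\rho'$.

*Choice of $s_m$.* We have $\rho'\perp w_0,\dots,w_m$ and $\langle\rho',v\rangle>0$. By (8) and the intermediate value theorem, the continuous function $\rho'$ has, for every small $x>0$, a zero
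$$
s(x)=\bigl(x,\,p_m(x)+u(x)x^{m+1}\bigr)
$$
with bounded $u(x)$. We set $s_m:=s(x_m)$ for a small $x_m>0$. Since $\rho'\perp\phi_{s_m}$, we have $\|P_{V_m}f\|^2=\sigma_m$.

This proves (9) if $q+|F|\ge m$. If $q+|F|<m$ and $s_m\notin F$, then (9) holds by induction. In the remaining case, write $F=F'\cup\{s_m\}$ with $s_m\notin F'$. By (8),
$$
x^{-q}\Bigl(\phi_{s(x)}-\sum_{l<q}x^lw_l\Bigr)\to w_q\notin J_q+H_{F'} .
$$
Hence $P_{J_q+H_F}\to P_{J_{q+1}+H_{F'}}$ as $x_m\to0$. The limit satisfies the required strict inequality by induction, so (9) holds for small $x_m$. By decreasing $x_m$, we also ensure $|s_m|\le1/m$ and
$$
\Bigl\|\phi_{s_m}-\sum_{l\le q}x_m^lw_l\Bigr\|\le x_m^q/m,\qquad q\le m. \tag{10}
$$

Let $S:=\{0,s_1,s_2,\dots\}$. By (10) and induction on $q$, all $w_q$ lie in $H_S$. Thus $\|P_Sf\|^2\ge\sigma_m$ for all $m$. If $F\subset S$ and $|F|\le n_j$, then (9) gives $\|P_Ff\|^2<\sigma_{n_j+1}$, where we use $q=1$ and $F\setminus\{0\}$ if $0\in F$. Consequently $\|P_Sf\|^2-\|P_Ff\|^2\ge2^{-j-1}b^2$, and Lemma 5.2 applies. ∎

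**Lemma 5.6.** *If $X$ has a Lipschitz point without a Taylor expansion, then the countable compact sets form a slow family.*

*Proof.* Let the point be $0$. For a subspace $W\subset E_m(\{0\})$ and $z\in T^\circ\setminus\{0\}$, (R2) gives $\phi_z\notin W$. We can therefore define the unit vector
$$
u_W(z):=(\phi_z-P_W\phi_z)/\operatorname{dist}(\phi_z,W).
$$
Call a sequence $0\ne z_r\to0$ *$W$-null* if $u_W(z_r)\to0$ weakly. Since $P_W$ has finite rank, a sequence that is null for a subspace of $W$ is also $W$-null.

*Step 1: A failing expansion gives a null sequence.* Start with $v_0:=\phi_0$, and suppose that vectors $v_\alpha$, $|\alpha|\le m$, with (7) have been found. If $\|R_m(z)\|=O(|z|^{m+1})$, then the Taylor term of degree $m+1$ of every $g\in\mathcal D$ is bounded by $C\|g\||z|^{m+1}$. The derivatives of order $m+1$ at $0$ are then bounded functionals on $\mathcal D$, and we obtain the next $v_\alpha$.

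Since there is no expansion, this procedure stops at some $m$. Then $\|R_m(z_r)\|/|z_r|^{m+1}\to\infty$ for some $z_r\to0$. On the other hand, $\langle R_m(z),g\rangle=O(|z|^{m+1})$ for each $g\in\mathcal D$. By (R1), $R_m(z_r)/\|R_m(z_r)\|\to0$ weakly. Hence $(z_r)$ is $W$-null for $W:=\operatorname{span}\{v_\alpha:|\alpha|\le m\}$.

If the expansion already fails along the first coordinate axis, the same argument applies on this axis, and $W$ is then spanned by derivatives along the axis.

*Step 2: For one of these spaces $W$, some other sequence has no $W$-null subsequence.* Let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors of $\mathbb R^d$. If the expansion fails along the first axis, we use the corresponding $W$. Take $g\in\mathcal D$ with the same $(m+1)$-jet at $0$ as the second coordinate function. Then $g\perp W$. Since $0$ is a Lipschitz point,
$$
\langle u_W(y\mathbf e_2),g\rangle\ge g(y\mathbf e_2)/\|\phi_{y\mathbf e_2}-\phi_0\|
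$$
stays bounded away from zero as $y\downarrow0$.

Otherwise we use the space $W$ obtained in all $d$ variables. The coefficients of the expansion along the first axis are linearly independent, so there is a first one that is not in $W$. Hence $u_W(x\mathbf e_1)$ converges in norm to a unit vector as $x\downarrow0$.

*Step 3: Minimizing $W$.* We replace $W$ by a subspace of minimal dimension among those that contain $\phi_0$ and have a null sequence $(z_r)$. The conclusion of Step 2 remains valid.

Let $S$ contain $0$ and infinitely many $z_r$, and put $W':=W\cap H_S$. For these $r$, the vector $u_{W'}(z_r)$ lies in $H_S\ominus W'$, and its component orthogonal to $W$ is a multiple of $u_W(z_r)$ with a factor in $[0,1]$. Its weak limit points thus lie in $W\cap(H_S\ominus W')=\{0\}$. By minimality $W'=W$, that is, $W\subset H_S$.

*Step 4: Application of Lemma 5.4.* Let $A:=\{0\}$ and $E:=E_{2m+2}(\{0\})$, and let $\mathcal C_r$ consist of the singletons $\{z\}$ with $0<|z|<1/r$.

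A function in $\mathcal D$ with the $(2m+2)$-jet of $|z|^{2m+2}$ is orthogonal to $W$. Hence $\operatorname{dist}(\phi_z,W)\ge c|z|^{2m+2}$ for small $z$. For $g\in\mathcal D$ with vanishing $(2m+2)$-jet, it follows that
$$
\langle u_W(z),g\rangle=g(z)/\operatorname{dist}(\phi_z,W)\to0,\qquad z\to0 .
$$
These $g$ are dense in $E^\perp$, which gives the first assumption.

The function $\tau(\{z\})=\|P_Eu_W(z)\|^2$ is continuous. It tends to zero along the null sequence. By the first assumption, it has a positive lower limit along the sequence of Step 2. Punctured balls are connected because $d\ge2$, so the second assumption holds. The third follows from Step 3. ∎

For rough processes we need a substitute for the derivative. The next lemma is the only place where $d\ge3$ or the Hölder condition is used.

**Lemma 5.7.** *Assume $d\ge3$, or $d=2$ and the Hölder condition of Theorem 3.1. Let $U\subset T^\circ$ be an open ball and $A\subset T^\circ\setminus U$ be finite. Then there are $h\in\mathcal D$ vanishing on $A$ and $a>0$ such that*
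$$
\|P_{U\cap\{|h|<\delta\}}h\|>2a\qquad\text{for all }\delta>0 .
$$
*If $C_c^\infty(U)\subset H$, we may take $h\in C_c^\infty(U)$.*

*Proof.* By (R2) there are $g_0,\dots,g_d\in\mathcal D$ vanishing on $A$ such that $g_0\neq0$ near the center of $U$ and $\Phi:=(g_1,\dots,g_d)/g_0$ has an invertible derivative there. If $C_c^\infty(U)\subset H$, we take them in $C_c^\infty(U)$. The map $\Phi$ is a diffeomorphism of a smaller open set onto a ball $B$. Fix $0\le\chi\in C_c^\infty(B)$ with $\chi\ne0$, and define the continuous, compactly supported function
$$
u:\mathbb R^d\to H,\qquad u(\zeta):=\chi(\zeta)\,\frac{\phi_{\Phi^{-1}(\zeta)}}{g_0(\Phi^{-1}(\zeta))}.
$$
Its Fourier transform is bounded and square integrable. In polar coordinates,
$$
\int_{\mathbb S^{d-1}}\int_{\mathbb R}s^2\|\hat u(s\vartheta)\|^2\,ds\,d\vartheta=2\int_{\mathbb R^d}|\omega|^{3-d}\|\hat u(\omega)\|^2\,d\omega .
$$
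For $d\ge3$ the right side is finite. For $d=2$ it is a constant multiple of
$$
\iint\|u(\zeta)-u(\zeta')\|^2\,|\zeta-\zeta'|^{-3}\,d\zeta\,d\zeta',
$$
which is finite by the Hölder condition.

Fix a direction $\vartheta$ for which the inner integral is finite, and consider the hyperplane integrals
$$
Y(s):=\int_{\zeta\cdot\vartheta=s}u,\qquad \mu(s):=\int_{\zeta\cdot\vartheta=s}\chi .
$$
The continuous function $Y$ has the Fourier transform $s\mapsto\hat u(s\vartheta)$. It therefore has a weak derivative in $L^2(\mathbb R;H)$ and is differentiable almost everywhere. Choose a point $s_0$ of differentiability with $\mu(s_0)>0$, and set
$$
h:=\vartheta_1g_1+\dots+\vartheta_dg_d-s_0g_0 .
$$
Then $\langle Y(s),h\rangle=(s-s_0)\mu(s)$, so $\langle Y'(s_0),h\rangle=\mu(s_0)$.

For every $\delta>0$ and all $s$ near $s_0$, we have $Y(s)\in H_{U\cap\{|h|<\delta\}}$. Hence $Y'(s_0)$ lies in this space, too, and $a:=\mu(s_0)/(3\|Y'(s_0)\|)$ has the required property. ∎

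*Proof of Theorem 3.1.* If $X$ has a Lipschitz point, both assertions follow from Lemmas 5.5, 5.6, and 5.1. So assume that it has none. For each $a\in T^\circ$ there are then $z_r\to a$ with $\|\phi_{z_r}-\phi_a\|/|z_r-a|\to\infty$. By (R1), the normalized vectors $\phi_{z_r}-\phi_a$ tend weakly to zero. Hence, for every finite dimensional $V\ni\phi_a$,
$$
P_{V+\mathbb R\phi_{z_r}}\to P_V\quad\text{strongly}. \tag{11}
$$

*Case 1: There are $g\in H$ and sets $F_r$ of size at most $n$ that shrink to some $A$ and satisfy $\|(P_{A\cup F_r}-P_A)g\|\not\to0$.*

We remove the points of $A$ from $F_r$ and pass to a subsequence. We may then assume that these norms are bounded away from zero, and that the number $n_a$ of points of $F_r$ near $a\in A$ does not depend on $r$. Let $\mathcal C_r$ be the family of all sets that consist of $n_a$ distinct points in the punctured ball of radius $1/r$ about each $a\in A$. We apply Lemma 5.4 with $W:=H_A$ and $E:=E_{n+|A|}(A)$.

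The first assumption follows from Lemma 5.3, applied to the sets $A\cup C$. It implies $\liminf_r\tau(F_r)>0$. By adding points one at a time according to (11), we find members of each $\mathcal C_r$ with arbitrarily small $\tau$.

Since $d\ge2$, any two members of $\mathcal C_r$ can be joined by a continuous motion of distinct points in the punctured balls. Along this motion $\tau$ is continuous, because the $\phi_t$ are linearly independent. This gives the second assumption. The third holds since $\tau$ takes arbitrarily small values and $W=H_A$. Both assertions now follow from Lemmas 5.4 and 5.1.

*Case 2: Case 1 does not occur.*

Fix a closed ball $K\subset T^\circ$. For all $h\in H$, $n\ge1$, and $a>0$, there is a $\delta>0$ such that
$$
\|P_Fh\|\le a\qquad\text{for all }F\subset K\cap\{|h|\le\delta\}\text{ with }|F|\le n. \tag{12}
$$
Otherwise, a subsequence of counterexamples $F_r$ for $\delta=1/r$ would shrink to a finite $A\subset K\cap\{h=0\}$. But then $\|P_{F_r}h\|\le\|(P_{A\cup F_r}-P_A)h\|\to0$.

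We construct open balls $U_j$ and finite sets $B_j\subset U_j$, starting with the interior $U_1$ of $K$. Assume that $U_j$ is disjoint from $A_j:=B_1\cup\dots\cup B_{j-1}$. We choose, in this order:

- $h_j$ and $a_j$ by Lemma 5.7 for $U_j$ and $A_j$;
- $\kappa_j$ by Lemma 5.2 for $\{h_j\}$ and $a_j$, and then $n_j>n_{j-1}$ with $\varepsilon_{n_j}\le\kappa_j$;
- $\delta_j$ by (12) for $h_j$, $n_j$, and $a_j$;
- a finite $B_j\subset U_j\cap\{|h_j|<\delta_j\}$ with $\|P_{B_j}h_j\|\ge2a_j$;
- a ball $U_{j+1}$ of radius at most $1/j$ whose closure lies in $(U_j\cap\{|h_j|<\delta_j\})\setminus B_j$.

Let $S$ consist of all $B_j$ and the common point of the $U_j$. This set is countable and compact. Since $h_j$ vanishes on $A_j$, we have $|h_j|\le\delta_j$ on all of $S$. Hence $\|P_Fh_j\|\le a_j$ for all $F\subset S$ with $|F|\le n_j$, whereas $\|P_Sh_j\|\ge2a_j$. This shows $e_{n_j}(S)\ge\kappa_j\ge\varepsilon_{n_j}$.

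Finally, let $C_c^\infty(U)\subset H$. We take $K\subset U$ and fix disjoint open balls $U_j\subset K$ that shrink to a point. By Lemma 5.7, we can fix all $h_j\in C_c^\infty(U_j)$, $a_j$, and $\kappa_j$ in advance. For an arbitrary sequence $(n_j)$, choose $\delta_j$ and $B_j$ as above, and let $S$ consist of all $B_j$ and the limit point. Again $|h_j|\le\delta_j$ on $S$, so $e_{n_j}(S)\ge\kappa_j$. The countable compact sets thus form a slow family, and Lemma 5.1 applies. ∎

### 5.3 Proof of Theorem 3.3

Here $t\mapsto\phi_t$ is $C^\infty$, so $H$ embeds compactly into every $C^m(T)$. By Section 4, $X$ is regular and $H$ is dense in $C^2(T)$. Choose $f_0\in H$ close to $|z|^2-1/4$ in $C^2(T)$. There is then a closed ball $\mathcal B\subset H$ about $f_0$, of radius $r_0\le1$, such that every $f\in\mathcal B$

- has a positive definite Hessian on $T$,
- is negative for $|z|=1/4$ and positive for $|z|=3/4$, and
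- has a radial derivative in $[1/4,2]$ on the shell $\Omega:=\{1/4\le|z|\le3/4\}$.

Thus $S_f:=\{f=0\}$ bounds a strictly convex body, and $S_f=\{\gamma_f(x)x:x\in\mathbb S^{d-1}\}$ for a smooth function $\gamma_f$. If the covariance function is real analytic, then so are $f$ and $S_f$. Moreover, $\|\gamma_f-\gamma_{f'}\|_\infty\le4\|f-f'\|_\infty$. By Lemma 5.1, it suffices to show that $\{S_f:f\in\mathcal B\}$ is slow.

Let $\mathcal N$ be the closed convex hull of the radial derivatives $\partial_y\phi_{yx}$, where $x\in\mathbb S^{d-1}$ and $y\in[1/4,3/4]$. This set is compact, and $\langle f,N\rangle\in[1/4,2]$ for all $f\in\mathcal B$ and $N\in\mathcal N$. Let $R\ge1$ bound the norms on $\mathcal B\cup\mathcal N$.

**Claim.** *Assume that the closed ball of radius $c>0$ about $f$ lies in $\mathcal B$, and let $n\ge1$. Then there are $f'$ with $\|f'-f\|=c$ and $\|f'-f\|_\infty$ as small as we like, and $\delta>0$, with the following property. For all $f''\in\mathcal B$ with $\|f''-f'\|_\infty\le\delta$ and all $F\subset S_{f''}$ with $|F|\le n$,*
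$$
\max_{N\in\mathcal N}\|(P_{S_{f''}}-P_F)N\|\ge\frac{c}{384R^3}. \tag{13}
$$

To prove the claim, consider the compact positive operator
$$
g\mapsto\int_{\mathbb S^{d-1}}g(\gamma_f(x)x)\,\phi_{\gamma_f(x)x}\,dx .
$$
Its kernel is $H_{S_f}^\perp$, so it has an infinite orthonormal sequence of eigenvectors $g_m$ with positive eigenvalues. These tend to zero weakly, and hence in $C^n(T)$. By Lemma 5.3 and the compactness of $\Omega$ and $\mathcal N$,
$$
\sup_{F\subset\Omega,\,|F|\le n}\|P_Fg_m\|\to0,\qquad\sup_{N\in\mathcal N}|\langle N,g_m\rangle|\to0 . \tag{14}
$$
Take $g:=g_m$ for a large $m$, with eigenvalue $\lambda$, and put $f':=f-cg$ and $v(x):=g(\gamma_f(x)x)$. Then $\int v^2\,dx=\lambda$.

Integrating along rays, we find a continuous family $N_x\in\mathcal N$ with
$$
\phi_{\gamma_{f'}(x)x}-\phi_{\gamma_f(x)x}=(\gamma_{f'}(x)-\gamma_f(x))N_x .
$$
Pairing this identity with $f'$ gives $cv(x)=(\gamma_{f'}(x)-\gamma_f(x))\langle f',N_x\rangle$. Therefore
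$$
w:=\frac1\lambda\int v(x)\,\phi_{\gamma_{f'}(x)x}\,dx
=g+c\int\frac{v(x)^2}{\lambda}\,\frac{N_x}{\langle f',N_x\rangle}\,dx
=g+c\alpha N
$$
for some $N\in\mathcal N$ and $\alpha\in[1/2,4]$. Define $w''\in H_{S_{f''}}$ by the first integral with $\gamma_{f''}$ in place of $\gamma_{f'}$. Once $m$ is fixed, $\|w''-w\|\to0$ as $\delta\to0$, uniformly in $f''$.

Now let $F\subset S_{f''}$ with $|F|\le n$, and put $u:=N-P_FN$. Since $f''$ vanishes on $F$, we have $\langle u,f''\rangle=\langle N,f''\rangle\ge1/4$. Thus $\|u\|\ge1/(4R)$, and
$$
\bigl\langle(P_{S_{f''}}-P_F)N,w''\bigr\rangle=\langle u,w''\rangle
\ge\frac{c}{32R^2}-|\langle N,g\rangle|-R\|P_Fg\|-R\|w''-w\| .
$$
By (14), the right side is at least $c/(64R^2)$ if first $m$ is large and then $\delta$ is small. Since also $\|w''\|\le6R$ for small $\delta$, we obtain (13). This proves the claim.

Given $(n_j)$, we apply the claim successively with $f=f_{j-1}$, $c=c_j:=2^{-j}r_0$, and $n=n_j$. This gives $f_j$ and $\delta_j$. For $j\ge2$ we require
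$$
\|f_j-f_{j-1}\|_\infty\le2^{-j}\min_{i<j}\delta_i .
$$
The $f_j$ converge in $H$ to some $f_\infty\in\mathcal B$, and $\|f_\infty-f_j\|_\infty\le\delta_j$ for all $j\ge1$. By (13) and Lemma 5.2, we have $e_{n_j}(S_{f_\infty})\ge\kappa_j$, where $\kappa_j>0$ depends only on $\mathcal N$, $R$, and $c_j$. Hence the family is slow. ∎

### 5.4 Proofs of Corollary 3.2 and Proposition 3.4

*Proof of Corollary 3.2.* The numbers $\eta_n:=\sup_Se_n(S)$, with the supremum over all closed sets, are non-increasing. If they tended to zero, Theorem 3.1 with $\varepsilon_n:=\eta_n+1/n$ would give a contradiction. Hence $\eta_n\ge3c$ for some $c>0$ and all $n$.

Given $n$, choose a closed $S'$ with $e_n(S')\ge2c$. By [9, Theorem 5.3] there is a finite $S\subset S'$ with $\|k_S-k_{S'}\|_\infty\le c$. The triangle inequality gives $e_n(S)\ge c$. ∎

*Proof of Proposition 3.4.* Since $n+1$ linearly independent vectors $\phi_t$ cannot be approximated arbitrarily well from $n$-dimensional spaces, we have $e_n(T)>0$. Choose $F\subset T$ with $|F|\le n$ and $\sup_t\operatorname{dist}(\phi_t,H_F)^2<2e_n(T)$. Then $V:=P_SH_F\subset H_S$ has dimension at most $n$ and satisfies
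$$
\sup_{t\in T}\operatorname{dist}(P_S\phi_t,V)^2<2e_n(T).
$$
This strict inequality survives if we replace a basis of $V$ by sufficiently close finite combinations of the $\phi_s$, $s\in S$. As in (2), the left side is then the covariance error after conditioning on the corresponding functionals.

We list these functionals for $n=1,2,4,\dots$, and after each group we insert the evaluation at the next term of a dense sequence in $S$. The resulting sequence separates $C(S)$, so it is a filtering sequence by [9, Propositions 4.1 and 4.3].

The groups up to $2^i$ occupy at most $3\cdot2^i$ places, and further observations cannot increase the error. Given $n$, we choose $i$ with $n\le2^i<2n$ and use $e_{2^i}(T)\le e_n(T)$. ∎
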